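# Approximation thresholds for Elmore-delay routing of a net on a fixed number of tracks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner tree; Elmore delay; Global routing; Confluent flow; Hardness of approximation

## Abstract

A net with $n$ sinks is to be routed in a graph with $m$ vertices so that the largest Elmore delay is minimum. Resistances and capacitances are independent non-negative integers at most $\Delta$, sink capacitances are positive, and the net may occupy at most $K$ tracks at each vertex. For $K=1$, the case of Steiner trees, we show that the approximation threshold is exactly $n$. Ratio $(1+\varepsilon)n$ is achieved in polynomial time in every graph, and ratio $n-\varepsilon$ is NP-hard for every fixed $n\ge2$. For all fixed $K$ and $\varepsilon>0$ we give a randomized polynomial-time algorithm with ratio $O(n^{1/K}(m\Delta)^{\varepsilon})$. We also prove that ratio $n^{1/K-\varepsilon}$ is NP-hard even when $m$ and $\Delta$ are polynomial in $n$, so on such instances the best exponent is $1/K$. Both lower bounds hold in two-layer grids with blockages and identical edges.

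## 1. Introduction

A timing-driven global router has to keep both delay and congestion small. The two goals conflict already within one net, because sinks that share a wire slow each other down. Take the path $0-2-1$ with an ideal source at $0$, edge resistances $r_{02}=1$ and $r_{21}=100$, sink capacitances $c_1=1$ and $c_2=100$, and no wire capacitance. The only Steiner tree has delays

$$t_2=101,\qquad t_1=101+100=201.$$

If a second track is available at vertex 2, each sink gets its own wire, and

$$t_2=100,\qquad t_1=1+100=101.$$

This paper asks how well the critical delay can be minimized when the number of tracks is limited.

Samanta, Erzin, Raha, Shamardin, Takhonov and Zalyubovskiy [12] pose the problem for Steiner trees in a graph with arbitrary resistances and capacitances. They obtain ratio $n$ on a class $\Gamma_2$ of grids in which capacitance is proportional to resistance, and show that this estimate is tight for their algorithm. This leaves open what can be done in other graphs, and whether another algorithm does better. Scheifele [13] obtained constant ratios, 3.39 in the rectilinear plane and 4.11 in metric spaces. In that model resistance and capacitance are proportional to length, and wires may overlap without limit. Timing-constrained routing by resource sharing is developed in [10,14].

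A closely related problem is confluent flow, in which flows that meet must stay together. Logarithmic congestion bounds are known for uniform capacities [4], and polylogarithmic bounds when no demand exceeds any capacity [16]. Length bounds are studied in [7]. For general demands, Shepherd and Vetta [15] proved that the "strong" variant of congestion minimization is hard to approximate within $m^{1/2-\varepsilon}$.

We prove the following for one net with at most $K$ tracks per vertex. Here $K$ and $\varepsilon>0$ are fixed, and $\Delta$ is the largest integer in the input.

- **One track.** There is a polynomial-time $(1+\varepsilon)n$-approximation in every graph (Theorem 1). Ratio $n-\varepsilon$ is NP-hard for every fixed $n\ge 2$ (Theorem 3).
- **$K$ tracks.** Ratio $O(n^{1/K}(m\Delta)^\varepsilon)$ is achieved in expected polynomial time in every graph (Theorem 2). Ratio $n^{1/K-\varepsilon}$ is NP-hard even if $m\Delta$ is bounded by a fixed polynomial in $n$ (Theorem 4).
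- **Confluent flow.** With non-uniform capacities and polynomially bounded demands, minimum congestion is NP-hard to approximate within $m^{1-\varepsilon}$ (Corollary 1).

Thus in general graphs the ratio $n$ of [12] is inherent in the problem. On polynomially bounded instances a second track lowers it to about $\sqrt n$, a third to about $\sqrt[3]{n}$, and so on. The hard routing instances are subgraphs of a two-layer grid with $r_e=c_e=1$ on every edge. We claim no lower bound for the complete planar grids of class $\Gamma_2$.

Section 2 states the problem and Section 3 treats one track. Section 4 finds a fast route with moderately many tracks, and Section 5 folds it onto $K$ tracks. Section 6 concludes. The appendix proves the lower bounds.

## 2. Problem formulation

Let $G=(V,E)$ be a connected undirected graph with $|V|=m$. The source $0$ has resistance $r_0\ge0$. The sinks $1,\dots,n$ have capacitances $c_k\ge1$. Edge $e$ has resistance $r_e\ge0$ and capacitance $c_e\ge0$. All these numbers are integers at most $\Delta$, written in binary.

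A *route* is a rooted tree $H$ together with a map $\varphi$ of its *nodes* to $V$. The map sends the root to $0$ and every edge of $H$, called a *wire*, to an edge of $G$. A wire has the resistance and capacitance of its image. Node $x$ lies *over* $\varphi(x)$. For each sink $k$, one node over $k$ is *marked* and carries $c_k$. We write:

- $P_k$ for the path from the root to the marked node of $k$;
- $C_x$ for the capacitance of the wires and marked nodes in the subtree of $x$;
- $C(H)$ for the total capacitance.

The Elmore delay [6,11] of sink $k$ is

$$t_k(H)=r_0C(H)+\sum_{(x,y)\in P_k}r_{xy}\Big(\frac{c_{xy}}2+C_y\Big).\tag{1}$$

The sum in (1) is the *wire delay* of $k$, and $d^*(H)$ is its maximum over the sinks. The *critical delay* is $t^*(H)=r_0C(H)+d^*(H)$.

A *$K$-route* has at most $K$ nodes over each vertex. The problem is

$$t^*(H)\to\min_{K\text{-routes }H},\tag{2}$$

and its optimum is $\mathrm{OPT}_K$. The 1-routes are the Steiner trees, so for $K=1$ this is problem (3) of [12].

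**Remark 1.** The following operations do not increase any delay, the total capacitance, or the number of nodes over any vertex:

- deleting an unmarked leaf;
- erasing a loop from the image of a path whose inner nodes are unmarked and have one child;
- identifying a non-root node over $0$ with the root and deleting the wire above it.

We therefore assume that all leaves are marked and that only the root lies over $0$.

Throughout, $\log$ is binary, and constants in $O(\cdot)$ may depend on the fixed parameters $K,\varepsilon,\delta$.

## 3. Algorithm SPU

For a path $P$ from $0$ to sink $k$, let $\hat t(P)$ be its delay when only $c_k$ and the capacitances of its own edges are counted. Algorithm SPU (Shortest Paths in a Union) takes a parameter $0<\varepsilon\le1$.

**Step 1.** For each sink $k$, find a path $Q_k$ from $0$ to $k$ that minimizes $\hat t$ within a factor $1+\varepsilon$.

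**Step 2.** In the union of these paths, return a tree $T$ of shortest paths from $0$, with resistances as lengths.

### 3.1. Preliminary lemma

Step 1 is done by rounding capacitances and delays, a known technique for two-terminal nets (see [14]). We set it up for trees, as Section 4 needs this.

Put $Z=2Km$ and $\theta=1+\varepsilon/(2Z)$. A *state* is a triple $(v,w,a)$ with $v\in V$, where $w$ and $a$ belong to $\{0\}\cup\{\theta^i/2:i\ge0\}$ and are at most $2Z^2\Delta^2$. There are polynomially many states. A *labelled tree* is a rooted tree of states in which every node $(v,w,a)$ is of one of three kinds.

- *Wire step:* it has one child $(v',w',a')$, where $e=vv'\in E$, $w\ge w'+c_e$ and $a\ge a'+r_e(c_e/2+w')$.
- *Fork:* it has two children $(v,w_1,a_1)$ and $(v,w_2,a_2)$, where $w\ge w_1+w_2$ and $a\ge\max\{a_1,a_2\}$.
- *Leaf:* $v$ is a sink and $w\ge c_v$.

If the root is $(0,w,a)$, contracting the forks gives a route, except that sinks may be missing or repeated. Its capacitance is at most $w$ and its wire delays are at most $a$.

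**Lemma 1.** *Every $K$-route $H$ for a non-empty subset of the sinks comes from a labelled tree whose root $(0,w,a)$ satisfies $r_0w+a\le(1+\varepsilon)t^*(H)$.*

**Proof.** Split the nodes of $H$ into binary forks so that every mark is on a leaf. A root–leaf path then has at most $Z$ nodes. Working upwards, give every node the least admissible $w$ and $a$. Positive true values are at least $1/2$, so each level raises the overestimate of either value by a factor at most $\theta$. Finally, $\theta^Z\le1+\varepsilon$. □

For Step 1, take $K=1$ and consider the states $(0,w,a)$ from which a leaf state of $k$ is reachable by wire steps. Choose one that minimizes $r_0w+a$, and erase the loops of the corresponding walk.

### 3.2. Accuracy of SPU

**Theorem 1.** *In every graph, SPU runs in time polynomial in the input size and $1/\varepsilon$. Its Steiner tree satisfies $t^*(T)\le(1+\varepsilon)\,n\cdot\mathrm{OPT}_K$ for every $K\ge1$.*

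**Proof.** Let $R(v)$ be $r_0$ plus the resistance of the path from $0$ to $v$ in $T$. In (1), each capacitance is multiplied by the resistance that its own path shares with $P_k$, including $r_0$. This gives the classical bound [11]

$$t^*(T)\le\sum_jc_jR(j)+\sum_{(u,v)\in T}c_{uv}\Big(R(u)+\frac{r_{uv}}2\Big),$$

where edges are directed away from $0$. Define $R_j$ in the same way along $Q_j$. Then $R_j\ge R$ and

$$\hat t(Q_j)=c_jR_j(j)+\sum_{(x,y)\in Q_j}c_{xy}\Big(R_j(x)+\frac{r_{xy}}2\Big).$$

Every edge $(u,v)$ of $T$ lies on some $Q_j$, which enters it at some $x\in\{u,v\}$, and $R(u)\le R(x)\le R_j(x)$. Hence $t^*(T)\le\sum_j\hat t(Q_j)$; compare Remark 2 of [12].

In an optimal $K$-route, keep only the path to $j$ and erase its loops. This shows that $\hat t(Q_j)\le(1+\varepsilon)\mathrm{OPT}_K$. □

## 4. Selection of a route with low congestion

Fix $K$ and $0<\delta\le1$, and let $n\ge2$. In this section the limit of $K$ tracks is relaxed to $O(n^\delta\log m)$. We round a linear program written over a dynamic program, a method due to Guo et al. [8] and, in polynomial time, to Bamas, Li and Rohwedder [1]. The version we need is proved in full.

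Use the states of Section 3.1 with $\varepsilon=1$. A *block* is a pair $(x,z)$, where $x$ is a state and $z$ is a state or the symbol $*$. The block $(x,*)$ stands for a subtree with root $x$. For a state $y$, the block $(x,y)$ stands for such a subtree cut off at a node $y$, the *hole*, which is not counted as a leaf. Blocks are derived by four rules.

- (R1) Replace $(x,z)$ by $(x,y)$ and $(y,z)$, for any state $y$.
- (R2) Replace $(x,z)$ by $(x_1,*)$ and $(x_2,z)$, if $x$ can fork into $x_1,x_2$.
- (R3) Terminate $(x,y)$ with a path of wire steps from $x$ to $y$, possibly empty.
- (R4) Terminate $(x,*)$, if $x$ is a leaf state.

Every complete derivation from $(x,*)$ assembles into a labelled tree with root $x$. The converse holds with small depth, by the usual balancing of trees [3].

**Lemma 2.** *A labelled tree with $n$ leaves has a derivation of depth at most $4\log n+1$.*

**Proof.** Let $f(i)$ and $f'(i)$ be the depths needed for pieces with at most $i$ leaves, without and with a hole respectively. Then $f'(0)=0$ and $f(1)\le1$.

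In a piece with a hole and $i\ge1$ leaves, walk from the top towards the hole. Stop at the first fork where more than $i/2$ leaves have branched off in total. Applying (R1) and (R2) there gives $f'(i)\le2+\max\{f(i),f'(\lfloor i/2\rfloor)\}$.

In a piece with no hole and $i\ge2$ leaves, use the lowest fork with more than $i/2$ leaves below it. This gives $f(i)\le2+\max\{f(\lfloor i/2\rfloor),f'(\lfloor i/2\rfloor)\}$. By induction, $f(i)\le4\log i+1$ and $f'(i)\le4\log i+3$. □

Set

$$g=\lceil\delta\log n\rceil,\qquad h=\lceil5/\delta\rceil,\qquad b=2^g\le2n^\delta,\qquad\lambda=\frac1{2b(h+1)}.$$

Depth $gh$ suffices in Lemma 2. A *position* consists of a depth $i\le gh$, a block, and the list of the blocks met on the way to it at depths $0,g,2g,\dots\le i$. It is a *checkpoint* if $g$ divides $i$; its list then ends with its own block. A position is *under* a checkpoint $u$ if its list begins with the list of $u$. Since $h$ is constant, there are polynomially many positions.

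Fix a root state $x_0=(0,w,a)$, and let $u_0$ be the position of $(x_0,*)$ at depth 0. The linear program has a variable $y_u\ge0$ for each position $u$, and a variable $y_{u\sigma}\ge0$ for each application $\sigma$ of a rule at $u$. At depth $gh$ only (R3) and (R4) are allowed. We require:

- $y_{u_0}=1$, and $y_u=\sum_\sigma y_{u\sigma}$ for every $u$;
- for $u\ne u_0$, $y_u$ equals the sum of the variables of the applications that produce $u$, with multiplicity;
- rule (R3) at $u$ has a single variable, accompanied by a flow of that value from $x$ to $y$ in the digraph of wire steps.

For a checkpoint $u$, let $N_k(u)$ be the sum of the (R4) variables of sink $k$ under $u$. Let $L_v(u)$ be the total flow, at positions under $u$, on wire steps entering vertex $v$. The remaining constraints are

$$N_k(u_0)=1,\qquad N_k(u)\le y_u,\qquad L_v(u)\le Ky_u\tag{3}$$

for all sinks $k$, vertices $v$ and checkpoints $u$.

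**Algorithm Select.**

**Step 0.** Among the root states whose program is feasible, choose one that minimizes $r_0w+a$, and solve its program.

**Step 1.** Draw $Q=\lceil(2/\lambda)\ln(4m)\rceil$ independent derivations from $u_0$. At each occurrence of a position $u$, independently choose $\sigma$ with probability $y_{u\sigma}/y_u$. For (R3), draw a path from a path decomposition of the flow.

**Step 2.** Erase the loops in $G$ of every (R3) path, and identify the roots of the samples. If a sink is missing, or a vertex has more than $3KQ$ non-root nodes over it, return to Step 1. Otherwise keep one mark per sink and apply Remark 1.

**Claim 1.** *Select runs in expected polynomial time. It returns a $\kappa$-route $H$ with $t^*(H)\le\kappa\cdot\mathrm{OPT}_K$, where $\kappa=3KQ=O(n^\delta\log m)$.*

**Proof.** Apply Lemmas 1 and 2 to an optimal $K$-route, and count the occurrences of each position, rule and wire step. The counts satisfy the program, because below one occurrence of a checkpoint each sink appears at most once and each vertex is entered at most $K$ times. So Step 0 finds a state with $r_0w+a\le2\,\mathrm{OPT}_K$. The output has $C(H)\le Qw$ and $d^*(H)\le a$, which gives the delay bound. It remains to show that Step 2 succeeds with probability at least $1/2$.

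In one sample, let $X$ be either the number of leaves at a given sink $k$, or $1/K$ times the number of (R3) paths that enter a given vertex $v$. Each terminating rule contributes between 0 and 1 to $X$.

A position $u'\ne u$ under a checkpoint $u$ can be produced only from positions under $u$. Hence a sample started at $u$ contains $u'$ exactly $y_{u'}/y_u$ times in expectation. By (3), such a sample has $\mathbb EX\le1$.

Define $\lambda_{-1}=\lambda$ and $b\lambda_j=e^{b\lambda_{j-1}}-1$. This sequence increases. Since $e^z-1\le z/(1-z)$ for $0<z<1$, we have $1/(b\lambda_j)\ge1/(b\lambda_{j-1})-1$, and so $\lambda_h\le2\lambda$. By convexity,

$$\mathbb Ee^{\lambda_{j-1}Y}\le1+\lambda_j\mathbb EY\qquad\text{whenever }0\le Y\le b.\tag{4}$$

We show by induction that a sample started at a checkpoint of depth $(h-j)g$ satisfies $\mathbb Ee^{\lambda X}\le1+\lambda_j\mathbb EX$. For $j=0$, and for any single terminating rule, this follows from (4). For $j>0$, reveal the rules chosen in the next $g$ levels, but not the (R3) paths. At most $b$ independent items remain, each a terminating rule or a checkpoint, and each has mean at most 1. Let $Y\le b$ be the sum of their means. The conditional expectation of $e^{\lambda X}$ is at most $e^{\lambda_{j-1}Y}$, and (4) completes the induction.

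Thus $\mathbb Ee^{\lambda X}\le1+2\lambda$ for a whole sample. For a vertex, Markov's inequality shows that the sum of $X$ over the $Q$ samples exceeds $3Q$ with probability at most $e^{-\lambda Q}\le1/(4m)$.

For a sink, $\mathbb EX=1$. The inequality $e^z\ge1+z+z^2/2$ for $z\ge0$ gives $\mathbb EX^2\le2/\lambda$, so $\Pr[X>0]\ge\lambda/2$. The sink is therefore missed by all samples with probability at most $1/(4m)$. A union bound finishes the proof. □

## 5. Folding a route onto $K$ tracks

### 5.1. Preliminary lemma

Consider a digraph with demands at its vertices and $p$ *outlets*, which have no outgoing arcs. The flow through a vertex includes its own demand, and outlets count as vertices. We use the following theorem of Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [4].

*If the demands can be routed fractionally to the outlets with flow at most $U$ through every vertex, then a forest directed towards the outlets can be found in polynomial time that contains all vertices of positive demand and has demand at most $(1+\ln p)U$ in each tree.*

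We also need short paths in the forest. A result of this kind with larger polylogarithmic losses is in [7]. The proof below is a standard layer-growing argument applied to flow potentials.

**Lemma 3.** *Let the arcs have non-negative lengths $\ell$, and let the demands be integers with sum $d\ge1$. Suppose that the fractional routing above uses only paths of length at most $\rho$, where $\rho>0$. Then such a forest can be found in polynomial time with demand at most $4(1+\ln p)U$ in each tree and with all paths of length at most $2\rho(1+\log d)$.*

**Proof.** Replace every vertex by a *vertex arc* of length 0 and capacity $4U$, with the demand at its tail. Join the outlets to a new vertex $z$ by arcs of length 0. All arcs other than vertex arcs are uncapacitated. Let $f$ be a minimum-cost flow of the demands to $z$.

By duality there are potentials $\pi$ with $\pi(z)=0$ such that

- $\pi(x)-\pi(y)\le\ell(x,y)$ on unsaturated arcs, and
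- $\pi(x)-\pi(y)\ge\ell(x,y)$ on arcs with positive flow.

In particular, every path from $x$ to $z$ in the support of $f$ has length at most $\pi(x)$.

Let $d(\tau)$ be the demand located at potential at least $\tau$. Fix $\tau\ge0$ and put $\psi=\min\{2\rho,\max\{0,\pi-\tau\}\}$. Let $\Sigma$ be the sum of the positive drops of $\psi$ over the vertex arcs. A vertex arc with a positive drop is saturated, and $\psi$ never rises along $f$. Hence

$$4U\Sigma\le\sum_{(x,y)}f(x,y)\big(\psi(x)-\psi(y)\big)\le2\rho\,d(\tau).$$

Now take a path of the given routing that starts at potential at least $\tau+2\rho$. Along it $\psi$ drops by $2\rho$, and the uncapacitated arcs account for at most $\rho$ of this. Summing over these paths gives $\rho\,d(\tau+2\rho)\le U\Sigma$.

Therefore $d(\tau+2\rho)\le d(\tau)/2$. Since demands are integers, every positive demand has potential below $2\rho(1+\log d)$. Apply the theorem of [4] to the support of $f$, and keep only the paths that start at positive demands. □

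### 5.2. Algorithm Fold

Let $H$ be a $\kappa$-route, let $n\ge2$, and write $C=C(H)$ and $D=d^*(H)$. If $d^*(H)=0$, all wires of $H$ have resistance 0; the delay bound below is then trivial, and we run the algorithm with $D=1$. Put

$$\beta=\lceil n^{1/K}\rceil,\qquad J=1+\lfloor\log_\beta C\rfloor,\qquad\gamma=\lceil12\kappa(1+\ln n)\rceil,\qquad U_j=\gamma^j\beta^{j+1}.$$

The *mass* $\mu(x)$ of a non-root node is the capacitance of the wire above it, plus $c_k$ if $x$ is the marked node of $k$. Let $W(x)\ge1$ be the total mass of its subtree. Node $x$ has *class* $j$ if $\beta^j\le W(x)<\beta^{j+1}$. Classes range from $0$ to $J-1$ and do not decrease towards the root.

A *cluster* is a connected component of the nodes of one class, and the root is a separate cluster. For a non-root cluster $X$, let $W(X)$ be the value of $W$ at its top node. The parent of that node lies in the *parent cluster* of $X$.

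**Step 0.** Set the *current mass* of every non-root node to its mass.

**Step 1.** For $j=0,\dots,J-1$, skipping empty classes, do the following. Let $M(X)$ be the current mass of a cluster $X$ of class $j$. For a higher cluster $Y$, let $F_j(Y)$ be the sum of $M(X)$ over its children of class $j$.

- Identify all class-$j$ nodes over the same vertex $v$ into one vertex $(v,j)$. Its demand is their total current mass. Wires inside clusters become arcs directed towards the root, with resistances as lengths.
- For every $Y$, create $\lceil F_j(Y)/U_j\rceil$ outlets. For every class-$j$ child $X$ of $Y$, replace the wire above $X$ by arcs of the same length to all outlets of $Y$.
- Compute a forest by Lemma 3, with $U=\kappa U_j$ and $\rho=2D/\beta^j$.
- Every forest arc entering an outlet is a copy of a wire of $H$. Reattach it to the upper node of that wire, and add the demand it carries to the current mass of that node.

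The result is a tree $\tilde T$ on the root and some of the pairs $(v,j)$.

**Step 2.** For every $v$ and every residue modulo $K$, keep the vertex $(v,j)$ of $\tilde T$ with the largest $j$ of that residue. For every other $(v,i)$ of that residue, delete its outgoing arc and identify it with $(v,j)$. Marks move with their nodes. Return the result $H'$.

For example, let $n=10^4$ and $K=2$, so that $\beta=100$. Even classes share one track and odd classes share the other. A wire of class 0 may cross a wire of class 1, but it is absorbed when it meets a wire of class 2. The latter already drives a capacitance of at least $10^4$, while the whole of class 0 has mass below $10^6$. So these absorptions raise its load by a factor of about $\beta$ at most.

**Claim 2.** *Fold runs in polynomial time and returns a $K$-route with $C(H')\le C(H)$ and*

$$d^*(H')\le8\,\beta\,\gamma^J(1+\log C)\,d^*(H).$$

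**Proof.** We start with three facts about $H$.

(a) Each class has at most $n$ clusters, because their subtrees are disjoint and each contains a marked node.

(b) The classes $0,\dots,i$ have total mass at most $n\beta^{i+1}$, because together they form at most $n$ disjoint subtrees.

(c) The path from a node of class $j$ to its parent cluster has resistance at most $2D/\beta^j$. Indeed, a wire of resistance $r$ on this path has delay at least $r\beta^j/2$.

*Analysis of Step 1.* We prove by induction on $j$ that

$$M(X)\le\gamma^jW(X)\quad\text{for every cluster }X\text{ of class }j.\tag{5}$$

For $j=0$ equality holds.

Suppose (5) holds for class $j$, so that $M(X)\le U_j$. Send the current mass of each node up its own cluster, and spread it evenly over the outlets of the parent cluster. At most $\kappa U_j$ passes through any vertex, and at most $U_j$ reaches any outlet. By (a) there are at most $n$ outlets, and by (c) the length condition of Lemma 3 holds. Hence every tree of the forest has demand at most $\gamma U_j/3$. A cluster $Y$ therefore receives at most $\frac\gamma3\big(F_j(Y)+U_j\big)$ in round $j$.

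Let $Y$ have class $i\ge1$, and assume (5) for all lower classes. The values $W(X)$ of its children sum to $W(Y)-\mu(Y)$. Also $\sum_{j<i}\beta^{j+1}\le2\beta^i\le2W(Y)$. Thus

$$M(Y)\le\mu(Y)+\frac{\gamma^i}3\big(W(Y)-\mu(Y)+2W(Y)\big)\le\gamma^iW(Y),$$

which proves (5).

Give each vertex $(v,j)$ the total original mass of its nodes. We have shown that the mass at or below a class-$j$ vertex of $\tilde T$ is at most $\gamma U_j/3$.

*Analysis of Step 2.* Every surviving non-root vertex keeps its outgoing arc. That arc either still leads to its old parent of the same class, or leads to a higher class or to the root. So $H'$ is a tree, and it has at most $K$ nodes over each vertex.

Each wire of $H$ is used at most once, and its capacitance is part of the mass of its lower end. Hence $C(H')\le C$, and the delay of a wire of $H'$ is at most its resistance times the mass that passes through it on the way to the root.

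Consider the wire leaving a surviving vertex of class $j$. Mass that passes through it in $H'$, but did not in $\tilde T$, has been moved up by at least $K$ classes at some identification on its way. It therefore comes from classes at most $j-K$. By (b), it amounts to at most $n\beta^{j-K+1}\le\beta^{j+1}$. So the wire carries mass at most

$$\gamma U_j/3+\beta^{j+1}\le\gamma^{j+1}\beta^{j+1}.$$

On a path of $H'$ to the root, the wires leaving class-$j$ vertices form a path of the forest of round $j$. By Lemma 3 their resistance is at most $4D\beta^{-j}(1+\log C)$. Summing over $j$,

$$d^*(H')\le4\beta D(1+\log C)\sum_{j<J}\gamma^{j+1}\le8\beta\gamma^J(1+\log C)D.\qquad\square$$

**Theorem 2.** *Fix $K\ge1$ and $0<\varepsilon<1$. A randomized algorithm with expected polynomial running time always returns a $K$-route of critical delay*

$$O\big(n^{1/K}(m\Delta)^\varepsilon\big)\cdot\mathrm{OPT}_K.$$

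**Proof.** Put $N=m\Delta$, $J_0=1+3K/\varepsilon$ and $\delta=\varepsilon/(2J_0+2)$. If $n\le N^\varepsilon$, or if $N$ is below a suitable constant, use Theorem 1.

Otherwise run Select and then Fold. For large $N$ we have $\kappa\le N$, so $C\le2\kappa N\le N^3$. Since $\beta\ge N^{\varepsilon/K}$, it follows that $J\le J_0$. By Claims 1 and 2 the ratio is at most

$$8\beta\gamma^{J_0}(1+\log C)\,\kappa=n^{1/K}\,n^{\delta(J_0+1)}(\log N)^{O(1)}=O(n^{1/K}N^\varepsilon).\qquad\square$$

## 6. Conclusion

Together with the appendix, these results show that the approximation threshold for Steiner trees of minimum critical delay in general graphs is $n$. With a fixed number $K$ of tracks and polynomially bounded instances, the threshold exponent is $1/K$.

The algorithm of Theorem 2 is of theoretical interest only, since the degree of its running time grows with $K$ and $1/\varepsilon$. We have not determined the threshold for $K\ge2$ when the data are exponentially large, nor the threshold for the class $\Gamma_2$.

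## Appendix A. Tightness of the bounds

An instance is *ideal* if $r_0=0$ and all $c_e=0$. We then call the sink capacitances *weights*. The *load* of a node, or of the wire above it, is the total weight in its subtree. An edge of resistance 0 is *thick*, and an edge of resistance $1/u$ has *width* $u$. Resistances are scaled to integers at the end of each construction.

A *unit grid instance* is one in which $G$ is a subgraph of the grid $\mathbb Z^2\times\{0,1\}$ and $r_0=r_e=c_e=1$ for all $e$.

### A.1. Grid graphs with identical edges

**Lemma 4.** *Fix $K$. Let $I$ be an ideal instance with integer data in which every vertex except the source has degree at most 4. Let $B$ be the sum of its numbers of vertices and edges, its resistances and its weights. In time polynomial in $B$ one can construct a number $S$ and a unit grid instance $I'$, with the same sinks and with $m\Delta=B^{O(1)}$, such that:*

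*(i) a $K$-route of $I$ with critical delay $t$ and at most $K$ wires on each edge gives a $K$-route of $I'$ with critical delay at most $S(t+1)$;*

*(ii) $\mathrm{OPT}_K(I')\ge S\cdot\mathrm{OPT}_K(I)$.*

**Proof.** Attach a path of thick edges to the source, and move each former edge at the source to its own vertex of this path. A route of $I$ carries over with the same delays. Conversely, nodes over the new path can be identified with the root as in Remark 1. So we may assume that all degrees are at most 4.

Take an orthogonal drawing of the graph in an $O(B)\times O(B)$ grid [2] and magnify it by $8FB$, where $F$ is a large constant times $B^5$. At each crossing, let one edge hop onto the second layer.

For every edge, choose one unit segment of its original drawing. After magnification, the square of side $2FB$ around the midpoint of this segment meets no other edge and no other such square. Lengthen the edge by a serpentine inside the square, so that its length $\ell_e$ satisfies

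$$F^2r_e\le\ell_e\le F^2r_e+O(FB^3).$$

Multiply the sink weights by $F^3$ and put $S=F^5$.

For (i), subdivide the wires. The total wire length is $O(F^2B)$, so (1) gives critical delay at most $F^5t+O(F^4B^5)\le S(t+1)$.

For (ii), take a $K$-route of $I'$ and keep only the nodes over vertices of $I$. The nearest kept ancestor of a kept non-root node $x$ lies over the same vertex or over a neighbour. In the first case identify the two nodes. In the second case join them by a wire over the corresponding edge $e$. It replaces at least $F^2r_e$ wires, each driving a capacitance of at least $F^3$ times the load of $x$. The result is a $K$-route of $I$ whose delays are at most $1/S$ times the old ones. □

### A.2. A single track

We use the two-disjoint-paths problem with two edge types. Its hardness is due to Guruswami et al. [9], and it was applied to confluent flows in [15]. Here is a version with degree at most 4.

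Given a 3-CNF formula, create two *junctions* for each clause. Join them by three paths of two thick edges, whose middle vertices represent the three literal occurrences. Connect the clauses in series by thick edges between junctions, and call the end junctions $a$ and $b$.

Add vertices $a'=y_0,\dots,y_p=b'$, where $p$ is the number of variables. Join $y_{i-1}$ to $y_i$ by two paths of *thin* edges. One passes through all occurrences of $x_i$, the other through all occurrences of $\bar x_i$, and each has one extra vertex of its own.

A thick $a$–$b$ path contains every junction and one occurrence from each clause. Every thick edge ends in a junction. So an $a'$–$b'$ path disjoint from it is thin, and for each variable it visits all occurrences of one literal; regard that literal as false. It follows that *a thick $a$–$b$ path and an $a'$–$b'$ path can be vertex-disjoint if and only if the formula is satisfiable.*

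**Theorem 3.** *For every fixed $n\ge2$ and $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{OPT}_1$ within $n-\varepsilon$ on unit grid instances with $n$ sinks.*

**Proof.** We reduce from 3-SAT [5]. Let the gadget have $s$ edges, and put $q=\lceil(s+1)n/\varepsilon\rceil$ and $w_i=(nq)^i$. Build an ideal instance as follows.

- Take copies $G_1,\dots,G_{n-1}$ of the gadget, with terminals $a_i,b_i,a_i',b_i'$. Thin edges of $G_i$ have width $qw_i$. Identify every $b_i'$ with the source.
- Add a vertex $a_0=b_0$, and let $a_n'$ be the source.
- For $i=1,\dots,n$, join $b_{i-1}$ to $a_i'$ by *link* $i$, of width $w_i$. Sink $i$ is $a_{i-1}$ and has weight $w_i$.

Suppose the formula is satisfiable. Route sink $i$ along the thick path of $G_{i-1}$, then link $i$, then the thin path of $G_i$, omitting gadgets that do not exist. These paths meet only at the source, and every delay is at most $1+s/q$.

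Suppose the formula is unsatisfiable and some Steiner tree has critical delay below $n$. Read each $P_j$ from the sink to the source. It contains no thin edge of $G_{j-1}$, since such an edge alone would cost $w_j/(qw_{j-1})=n$. So $P_j$ begins with a thick $a_{j-1}$–$b_{j-1}$ path, followed by link $j$.

If $j<n$, the path then stays in $G_j$ until it reaches $b_j$ or $b_j'$. In either case it meets the initial thick part of $P_{j+1}$, and from there on it coincides with $P_{j+1}$. By downward induction, $P_1$ contains all $n$ links. Link $i$ has load at least $w_i$, so $t_1\ge n$, a contradiction.

Multiply all resistances by $qw_n$ and apply Lemma 4. For fixed $n$ all numbers are polynomial in $s$. The gap is at least $n/(1+(s+1)/q)>n-\varepsilon$. □

### A.3. Any fixed number of tracks

The construction is built from ramps, along which sink weights and edge widths grow slowly. A wire that absorbs the sinks it passes stays too heavy for every edge to the source that it meets. A wire that does not absorb them forces them onto another track. Nesting ramps $K$ deep exhausts the tracks.

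Let $\alpha=2^L$ with $L\ge1$, and let $A=13K\alpha$. An *exit* is an edge to the source. Every component below has two *ports*, and components are put *in series* by thick edges between ports. Fix a formula with $s$ clauses of three literals each, in which each of the $p$ variables occurs.

- A *ramp* of weight $w$ has vertices $z_0,\dots,z_L$. Put $w_l=2^lw/\alpha$. Between $z_l$ and $z_{l+1}$ lies *group* $l$, which consists of $A$ components of weight $w_l$ in series, attached to $z_l$ and $z_{l+1}$ by thick edges. Vertex $z_L$ has an exit of width $w$.
- A *line of rank 1* and weight $w$ is one vertex with an exit of width $w$. This vertex is its *centre* and both its ports.
- A *line of rank $j+1$* and weight $w$ consists of two ramps of weight $w$ with a common $z_0$, its centre. Its ports are the two vertices $z_L$. The components of the ramps are loaded lines of rank $j$. A line is *loaded* if its centre is a sink whose weight is that of the line.
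- A *star* of weight $w$ consists of three unloaded lines of rank $K$ and weight $w$, and a sink of weight $w$ joined to their centres by edges of width $w$. Its rank is $K$.
- A *formula component* of weight $w$ has one star of weight $w$ per clause, with one line for each literal occurrence. It also has vertices $y_0,\dots,y_p$, of which $y_0$ and $y_p$ are the ports. Two *chains* join $y_{i-1}$ to $y_i$. One has all lines of $x_i$ in series, the other all lines of $\bar x_i$, and each has one extra vertex of its own.

The instance is one *main ramp* of weight $\alpha^K$ made of formula components, with a *main sink* of weight $\alpha^K$ at $z_0$.

A line without its exits is a path of thick edges. All widths inside an object of weight $w$ are at most $w$. All weights and widths are powers of two between 1 and $\alpha^K$, and every vertex except the source has degree at most 4. The numbers of sinks, vertices and edges are all

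$$\Theta\big(s(AL)^K\big)=\Theta\big(s(\alpha\log\alpha)^K\big).\tag{6}$$

**Claim 3.** *If the formula is satisfiable, there is a $K$-route with critical delay at most 2 and at most $K$ wires on each edge. In it, no wire has load above the width of its edge.*

**Proof.** Every sink gets its own path to the source.

- The sink of a loaded line runs along the line to a port and takes the exit there.
- The sink of a star enters the line of a true literal and does the same.
- The main sink follows the chains of the false literals and takes the exit at the end of the main ramp.

By induction, a vertex of an unloaded line of rank $j$ lies on at most $j-1$ paths of sinks inside that line. Each line of a star receives at most one more path, since its literal is either true or false. Other vertices, apart from the source, lie on at most one path. Each path has at most two edges that are not thick, and their width equals the weight of its sink. □

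Now consider a $K$-route with the following property:

$$\text{every wire over an edge of width }u\text{ has load less than }\alpha u.\tag{7}$$

Any route of critical delay below $\alpha$ satisfies (7).

A *branch* is a connected component of the route minus its root. It is attached to the root through one exit, whose width is the *width of the branch*. Let $X$ be a loaded line, star or formula component of weight $w$. A branch is *wide* for $X$ if its width exceeds $w$, and *narrow* otherwise. Call $X$ *free* if the sinks inside $X$ that belong to wide branches have total weight less than $w$.

**Lemma 5.** *Assume (7), and let $X$ be a free star or free loaded line of rank $j$. Then some vertex on a line of $X$ has over it nodes of $j$ distinct branches that are narrow for $X$.*

**Proof.** Let $w$ be the weight of $X$. Its central sink has weight $w$, so it belongs to a narrow branch. The path from this sink to the root visits the centre of a rank-$j$ line of $X$, at a node of load at least $w$. This proves the case $j=1$.

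Let $j>1$, and consider the two or six ramps of weight $w$ in $X$. Let $l$ be the largest index such that some node $x$ of a narrow branch lies over $z_l$ in one of these ramps and has load at least $\alpha w_l$. Such an index exists because $\alpha w_0=w$. Also $l<L$, because by (7) loads in narrow branches are below $\alpha w=\alpha w_L$.

Let $R$ consist of the central sink, the vertices $z_0,\dots,z_l$, and the groups $0,\dots,l$ of all these ramps. Every exit in $R$ has width at most $w_l$. The only other way out of $R$ is through one of the vertices $z_{l+1}$.

By (7), the branch of $x$ has width greater than $w_l$. So the path from $x$ to the root reaches some $z_{l+1}$. When it first does so, it has crossed group $l$ of that ramp from end to end. Fix this group. The branch of $x$ has a node over each of its vertices.

We bound the weight of the sinks in this group that belong to branches of width greater than $w_l$.

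- Those in branches wide for $X$ weigh less than $w\le\alpha w_l$, since $X$ is free.
- Those in branches narrow for $X$ must leave $R$ through a vertex $z_{l+1}$. There are at most $6K$ nodes over these vertices. By the maximality of $l$, each such node in a narrow branch has load below $2\alpha w_l$.

The total is less than $(12K+1)\alpha w_l\le Aw_l$. Hence one of the $A$ loaded lines of the group is free.

By induction, some vertex of that line has over it nodes of $j-1$ distinct branches of width at most $w_l$. The branch of $x$ is a further one, and all $j$ are narrow for $X$. □

**Claim 4.** *If the formula is unsatisfiable, no $K$-route satisfies (7). In particular $\mathrm{OPT}_K\ge\alpha$.*

**Proof.** Assume (7). In the main ramp, let $l$ be the largest index such that some node $x$ over $z_l$ has load at least $\alpha w_l$. The main sink shows that $l$ exists. We have $l<L$, because no exit is wider than $w_L$.

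The path from $x$ to the root uses no edge of width at most $w_l$. So it crosses group $l$ along thick edges only, and its branch has width greater than $w_l$.

Every sink of group $l$ in a branch of width greater than $w_l$ is routed through $z_{l+1}$. By the maximality of $l$, these sinks weigh less than $2K\alpha w_l<Aw_l$ in total. So some formula component of group $l$ is free, and then all its stars are free.

For each variable, the path of $x$ traverses one of the two chains of this component completely. Choose such a chain and declare its literal false. Since the formula is unsatisfiable, some clause has three false literals. The branch of $x$ is wide for the star of this clause and has a node over every vertex of its three lines. By Lemma 5, one of these vertices also has nodes of $K$ narrow branches over it. That makes $K+1$ nodes, a contradiction. □

**Theorem 4.** *There is an absolute constant $c$ such that, for all fixed $K\ge1$ and $0<\varepsilon<1/K$, it is NP-hard to approximate $\mathrm{OPT}_K$*

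*(i) within $m^{1/K-\varepsilon}$ in general graphs with $\Delta\le n$;*

*(ii) within $n^{1/K-\varepsilon}$ on unit grid instances with $m\Delta\le n^c$.*

**Proof.** Let $\alpha$ be the least power of two that is at least $s^{2/\varepsilon}$. The instance has size polynomial in $s$, and $m\ge n\ge\alpha^K$. By (6),

$$n^{1/K-\varepsilon}\le m^{1/K-\varepsilon}=O\big(\alpha^{1-\varepsilon/2}\log\alpha\big),$$

which is less than $\alpha/3$ for large $s$.

Multiply the resistances by $\alpha^K$, so that all data are integers at most $n$. Claims 3 and 4 give a gap of $\alpha/2$, which proves (i). Lemma 4 applies with $B=O(n^2)$ and leaves a gap of at least $\alpha/3$. The exponent in its size bound does not depend on $K$ or $\varepsilon$, which proves (ii). □

**Remark 2.** The same construction shows, with no complexity assumption, how much one more track can gain. Take a single loaded line of rank $K+1$ and weight $\alpha^K$ as the instance. It is free in every route, so Lemma 5 gives $\mathrm{OPT}_K\ge\alpha$. Separate paths, as in Claim 3, give $\mathrm{OPT}_{K+1}\le1$. Hence $\mathrm{OPT}_K/\mathrm{OPT}_{K+1}$ can be $\Omega(n^{1/K}/\log n)$.

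Finally, in the confluent flow problem, demands are routed along a tree to one destination. The congestion is the largest ratio of flow to capacity at a vertex. The strong variant of [15] also requires each demand to use only vertices whose capacity is at least that demand; the weak variant does not.

**Corollary 1.** *For every fixed $0<\varepsilon<1$, both variants are NP-hard to approximate within $m^{1-\varepsilon}$, even in undirected graphs with $m$ vertices, $O(m)$ edges, and polynomially bounded demands and capacities.*

**Proof.** Use the ideal instance of Theorem 4 with $K=1$, taking the weights as demands and the source as the destination. Subdivide each edge of width $u$ by a vertex of capacity $u$. Give all other vertices capacity equal to the total demand.

If the formula is satisfiable, Claim 3 gives a tree of congestion at most 1, which is also feasible for the strong variant. Otherwise Claim 4 shows that every tree has congestion at least $\alpha$. The estimate in the proof of Theorem 4 gives the stated gap. □

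## References

[1] É. Bamas, S. Li, L. Rohwedder, Randomized rounding over dynamic programs, arXiv:2511.03490, 2025.

[2] T. Biedl, G. Kant, A better heuristic for orthogonal graph drawings, Comput. Geom. 9 (1998) 159–180.

[3] R.P. Brent, The parallel evaluation of general arithmetic expressions, J. ACM 21 (1974) 201–206.

[4] J. Chen, R.D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta, (Almost) tight bounds and existence theorems for single-commodity confluent flows, J. ACM 54 (4) (2007), Article 16.

[5] S.A. Cook, The complexity of theorem-proving procedures, in: STOC, 1971, pp. 151–158.

[6] W.C. Elmore, The transient response of damped linear networks with particular regard to wideband amplifiers, J. Appl. Phys. 19 (1948) 55–63.

[7] M.J. Golin, H. Khodabande, B. Qin, Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems, arXiv:1709.10307, 2017.

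[8] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, J. Xian, On approximating degree-bounded network design problems, arXiv:1907.11404, 2019.

[9] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, M. Yannakakis, Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems, J. Comput. Syst. Sci. 67 (2003) 473–496.

[10] S. Held, D. Müller, D. Rotter, R. Scheifele, V. Traub, J. Vygen, Global routing with timing constraints, IEEE Trans. CAD 37 (2018) 406–419.

[11] J. Rubinstein, P. Penfield, M.A. Horowitz, Signal delay in RC tree networks, IEEE Trans. CAD 2 (1983) 202–211.

[12] R. Samanta, A.I. Erzin, S. Raha, Y.V. Shamardin, I.I. Takhonov, V.V. Zalyubovskiy, A provably tight delay-driven concurrently congestion mitigating global routing algorithm, Appl. Math. Comput. 255 (2015) 92–104.

[13] R. Scheifele, Steiner trees with bounded RC-delay, Algorithmica 78 (2017) 86–109.

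[14] R. Scheifele, Timing-Constrained Global Routing with RC-Aware Steiner Trees and Routing Based Optimization, Dissertation, University of Bonn, 2019.

[15] F.B. Shepherd, A. Vetta, The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems, arXiv:1504.00627, 2015.

[16] F.B. Shepherd, A. Vetta, G.T. Wilfong, Polylogarithmic approximations for the capacitated single-sink confluent flow problem, in: FOCS, 2015.
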